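# Weak change points in the deep partially linear Cox model with current status data

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the partially linear Cox model with a change point under current status data, when the covariate effects belong to the composite classes used in deep learning. For a fixed jump, Huang et al. (2026) obtained efficient estimation of the regression coefficients and the rate $n^{-1}$ for the change point. We let the jump shrink and determine the minimax rate for the change point, without logarithmic factors. For a large family of composite classes, this rate and efficient estimation of the coefficients remain attainable when the jump is polynomially smaller than the error of estimating it. For an unknown link composed with a sufficiently smooth unknown index, we find the exact order of the smallest jump that permits either task. This threshold can lie strictly between the classical testing and estimation rates, and the minimax error then falls abruptly from order one to a negative power of $n$. For a fixed jump, the same estimators have the normal and compound Poisson limits.

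**Keywords** Change point · Composite function · Current status data · Minimax rate · Semiparametric efficiency

## 1 Introduction

A threshold in a covariate such as age may divide a population into two groups with different risk structures. The difference between the groups is often modest, and it may depend on the other covariates in an unknown way. It is then important to know how large the difference must be for the threshold to be located, and for treatment effects to be estimated as if the threshold were known.

For right-censored data, Pons (2003) and Kosorok and Song (2007) proved $n$-consistency of the threshold estimator in models with linear effects, and Deng et al. (2022) treated a change hyperplane. For current status data, efficiency in the Cox model goes back to Huang (1996). Zhong et al. (2022) and Wu et al. (2024) allowed nonparametric effects in the composite classes of Schmidt-Hieber (2020). Huang et al. (2026) joined these lines of work in the model

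$$\Lambda(t\mid X,Z,E)=\Lambda(t)\exp\big[\beta^\top X+g(Z)+\{\gamma^\top X+h(Z)\}1\{E>\zeta\}\big].\tag{1}$$

Let $\alpha_n=n^{-1/(2+\sigma)}$ be the estimation rate of the composite class. Their Theorem 5 assumes $n\alpha_n^4\to0$ and a fixed nonzero jump $\delta=\gamma^\top X+h(Z)$. It gives efficiency for $\theta=(\beta^\top,\gamma^\top)^\top$ and a limit law for $n(\hat\zeta-\zeta)$.

A parametric jump of size $b\to0$ is located at the rate $1/(nb^2)$ (Hansen 2000). In Gaussian models with many coordinates, a second and slower regime appears (Korostelev and Lepski 2008; Fischer and Picard 2020). Gerber and Polyanskiy (2022) found the corresponding trade-off in likelihood-free testing over smoothness balls, where it extends down to the testing rate $n^{-2/(4+\sigma)}$ (Ingster and Suslina 2003). The two-term form of our rate is familiar from these works. Their arguments use a single linear approximation space, which in general cannot capture a composite class at its own rate. In addition, the covariate distribution in (1) may vary irregularly with $E$, and this can hide a small jump.

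This paper makes three contributions.

(i) For composite classes with $n\alpha_n^4\to0$, the minimax rate for $\zeta$ is $1/\min(nb^2,n^2b^{4+\sigma})$ whenever $b$ is of larger order than an explicit threshold $b_n^*\le\alpha_n$. Our estimator does not use $b$.

(ii) Throughout this range, $\theta$ is estimated efficiently, uniformly in the parameter. The threshold is polynomially smaller than $\alpha_n$ if, for example, all layers after the first are smoother than Lipschitz. Fixed jumps are a special case.

(iii) For $h=f\circ a$, with an unknown link $f$ and a sufficiently smooth unknown index $a$, the threshold is exact. Its exponent can differ from both the testing and the estimation exponent.

Section 2 describes the model and the estimators. Section 3 states the results, and Section 4 discusses their limits. The proofs are in the Appendix.

## 2 Model specification and methodology

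### 2.1 Composite classes

A composite class consists of the functions $f_K\circ\cdots\circ f_0$ of the following form. The map $f_0$ is defined on $[0,1]^r$ and the map $f_i$, $i\ge1$, on $[-B,B]^{d_i}$. Each $f_i$ has $d_{i+1}$ coordinates, with $d_0=r$ and $d_{K+1}=1$. Every coordinate of $f_i$ depends on at most $t_i$ arguments and has Hölder norm of order $\kappa_i$ at most $B$. Put

$$\sigma_i=\frac{t_i}{\kappa_i\prod_{j>i}(\kappa_j\wedge1)},\qquad \sigma=\max_i\sigma_i,\qquad\alpha_n=n^{-1/(2+\sigma)}.\tag{2}$$

Thus $n\alpha_n^4\to0$ means $\sigma<2$. The usual definition gives each layer its own cube. By Whitney extension, that class is contained in ours for a larger $B$.

The *link class* is the case $K=1$, $t_0=r$, $d_1=t_1=1$. It consists of the functions $f\circ a$ with a scalar index $a$ of smoothness $\kappa_0$ and a link $f$ of smoothness $\kappa_1$. Estimation of such functions was studied by Juditsky et al. (2009).

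### 2.2 Model and estimation

We observe $n$ independent copies of $(\Delta,W,E)$. Here $W=(U,X,Z)$, $X\in\mathbb R^p$, $Z\in[0,1]^r$ and $\Delta=1\{T\le U\}$. The failure time $T$ follows (1) and is independent of $U$ given $(X,Z,E)$. Write

$$\lambda=\log\Lambda,\quad \xi=(\lambda,\theta,g,h),\quad\eta=(\xi,\zeta),\quad S=1\{E>\zeta\},\quad G(u)=1-\exp(-e^u).$$

Then $P(\Delta=1\mid W,E)=F_\xi(W,S)$, where

$$F_\xi=G(R_\xi),\qquad R_\xi(W,S)=\lambda(U)+\beta^\top X+g(Z)+S\delta_\xi,\qquad\delta_\xi=\gamma^\top X+h(Z).$$

Let $F_\xi^-=F_\xi(\cdot,0)$, $F^+_\xi=F_\xi(\cdot,1)$ and $D_\xi=F_\xi^+-F_\xi^-$. We omit the subscript at the true parameter.

The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ refer to a reference probability measure $\mu$ for $W$. A *feature map of order $k$* is a function $\psi(W)\in\mathbb R^k$ with

$$|\psi|^2\le k,\qquad\|\mu(\psi\psi^\top)\|_{\rm op}\le1 .$$

The measure $\mu$, the parameter set $\Xi$, the families $\Psi_x$ of feature maps and the constants $A,\bar\sigma,\nu$ are specified in Section 3. Set

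$$b_n^*=n^{-2/(4+\nu)},\qquad r_n=n^{-1/4}/\log n .$$

Order the sample by $E$, and let $\tau=\#\{i:E_i\le\zeta\}$, $n_1=\lfloor n/(3A)\rfloor$ and $n_0=3n_1$. The first and last $n_0$ observations form the left end ($-$) and the right end ($+$). Each end is cut into three parts of size $n_1$.

We remove the effect of the unknown design by minimax balancing (Hirshberg and Wager 2021). Given a set $\mathcal I$ of $m$ indices, an $\mathbb R^k$-valued function $\psi$ and a class $\mathcal F$, put

$$\mathsf B(w)=\sup_{f\in\mathcal F}\Big|\frac1m\sum_{i\in\mathcal I}w_if(W_i)-\mu(\psi f)\Big|,\qquad\Gamma(w)=\Big\|\frac1m\sum_{i\in\mathcal I}w_iw_i^\top\Big\|_{\rm op}.$$

The *balancing weights* $w_i\in\mathbb R^k$ minimize $m\mathsf B(w)^2/(1+k/\sqrt n)+\Gamma(w)$. For a scalar function $v$, let $T_{\mathcal I}(v)=m^{-1}\sum_{\mathcal I}w_i\Delta_i$, with the weights for $\psi=v$ and $\mathcal F=\{F_{\xi'}^\pm:\xi'\in\Xi\}$. The constant $C_0$ below is that of Lemma 3.

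**Step 1 (pilot).** Using the first part of both ends, compute the least squares estimator $\tilde\xi$ over a minimal $n^{-1/(2+\bar\sigma)}$-net of $\Xi$ in the supremum norm. Write $\tilde F=F_{\tilde\xi}$ and

$$\mathcal U=\{\xi'\in\Xi:\|F_{\xi'}^\pm-\tilde F^\pm\|_2\le r_n\text{ for both signs}\}.$$

**Step 2 (candidate directions).** Let $L=\lceil\log_2(1/b_n^*)\rceil$. For $0\le l\le L$ and $\psi\in\Psi_{2^{-l}}$, compute on the second part of each end

$$\hat c^\pm=\mu(\psi\tilde F^\pm)+n_1^{-1}\sum_iw_i\{\Delta_i-\tilde F^\pm(W_i)\},$$

with the balancing weights for $\psi$ and $\{F_{\xi'}^\pm-\tilde F^\pm:\xi'\in\mathcal U\}$. Put $\hat c=\hat c^+-\hat c^-$ and $v_\psi=\hat c^\top\psi/|\hat c|$, with $0/0=0$. Then $\|v_\psi\|_2\le1$.

**Step 3 (selection).** Let $N'_\psi=N_\psi+L-l+1$, with $N_\psi$ as in (C4). Take $N'_\psi$ disjoint groups of size $\lfloor n_1/N'_\psi\rfloor$ from the third part of each end. Let $M_\psi^\pm$ be the median of $T_{\mathcal I}(v_\psi)$ over the groups, as in the median-of-means method. Select the candidate that maximizes

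$$M_\psi^+-M_\psi^--8u_\psi,\qquad u_\psi=2e(2C_0N'_\psi/n_1)^{1/2}.$$

Denote its direction and medians by $\hat v$ and $M^\pm$. Put $\hat s=M^+-M^-$ and $\hat m=\lceil32C_0/\hat s^2\rceil$.

**Step 4 (change point).** Cut the middle observations into consecutive blocks of size $\hat m$, discarding the remainder. Label a block $+1$ if $T_{\mathcal I}(\hat v)\le(M^++M^-)/2$, and $-1$ otherwise. Let $\hat\jmath\ge0$ maximize the sum of the first $j$ labels, and put $\check\tau=n_0+\hat\jmath\hat m$.

If $\|\tilde F^+-\tilde F^-\|_2<1/\log n$, let $\hat\tau=\check\tau$. Otherwise define

$$\ell_\xi=\Delta\log\frac{F_\xi^-}{F_\xi^+}+(1-\Delta)\log\frac{1-F_\xi^-}{1-F_\xi^+},\qquad\mathbb L(j)=\sum_{n_0<i\le j}\ell_{\tilde\xi}(W_i,\Delta_i),$$

and let $\hat\tau$ be the smallest $j\in[n_0,n-n_0]$ with $\mathbb L(j)\ge\max\mathbb L-1/\log n$. In both cases, $\hat\zeta=E_{\hat\tau}$.

**Step 5 (coefficients).** Split the original sample at random into halves. On one half, compute $\tilde\xi,\mathcal U,\check\tau$ and $\hat m$ as above. Let $\zeta^\pm$ be the order statistics of $E$ in this half with ranks $\check\tau\pm\lceil(n\hat m)^{1/2}\rceil$. Define

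$$H=1\{E\notin(\zeta^-,\zeta^+]\},\quad\hat S=1\{E>\zeta^+\},\quad\tilde R=R_{\tilde\xi}(W,\hat S),\quad\omega=\frac{G'^2}{G(1-G)},\quad\tilde\omega=H\omega(\tilde R).$$

Let $\mathbb P_m$ denote the average over the other half. Fix functions $e_j(U)$ and $e_j'(Z)$, bounded by one, with dense spans in the respective $L^2$ spaces. On this half, regress each coordinate of $(X^\top,X^\top\hat S)^\top$ on $e_j(U),e_j'(Z),e_j'(Z)\hat S$, $j\le\log n$. Use least squares with weights $\tilde\omega$ and coefficients bounded by $\log n$. With $\hat X^*$ the residual, put

$$\hat I=\mathbb P_m(\tilde\omega\hat X^*\hat X^{*\top}),\qquad w^{\rm in}=\hat I^{-1}\hat X^*\tilde\omega/G'(\tilde R).$$

Among weights that vanish when $H=0$, let $\hat w$ minimize

$$\mathbb P_m|w-w^{\rm in}|^2+m\sup_{\xi'\in\mathcal U}\big|\mathbb P_m\{w(F_{\xi'}-\tilde F)(W,\hat S)\}-(\theta'-\tilde\theta)\big|^2.\tag{3}$$

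Compute $\tilde\theta+\mathbb P_m[\hat w\{\Delta-\tilde F(W,\hat S)\}]$, exchange the halves, and average the two results to obtain $\hat\theta$. The calibration of weights in (3) follows Gu et al. (2026) and Gu (2026). If a step is undefined, the estimator takes an arbitrary value.

## 3 Asymptotic properties

The law of $(W,E)$ is fixed and unknown, while $\eta$ may depend on $n$. We use the following conditions, with a known constant $A$.

(C1) $\Xi=\mathcal L\times\Theta\times\mathcal G\times\mathcal H$, where $\Theta$ is compact. The classes $\mathcal L,\mathcal G,\mathcal H$ are uniformly bounded. Their supremum-norm metric entropies at radius $x\le1$ are at most $Ax^{-\bar\sigma}$, for some $0<\bar\sigma<2$.

(C2) $\mu=\mu_U\otimes\mu_X\otimes\mu_Z$ is known. Under $\mu$, $X$ is bounded and has a nonsingular covariance matrix. Given $E=e$, $W$ has a $\mu$-density $q(\cdot\mid e)$ with values in $[1/A,A]$.

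(C3) $E$ has a continuous distribution, and $\zeta$ lies in a compact interval $\mathcal Z$ on which $2/A\le P(E\le\zeta)\le1-2/A$. On a neighbourhood of $\mathcal Z$, $E$ has a density $f_E\ge1/A$.

(C4) There are exponents $0<\sigma<2$ and $\sigma\le\nu\le2\sigma$ with the following property. For each dyadic $x\le1$, there are a finite family $\Psi_x$ of feature maps, of orders $k_\psi$, and positive integers $N_\psi$ such that

$$\sum_{\psi\in\Psi_x}e^{-N_\psi}\le1,\qquad N_\psi\le k_\psi\le Ax^{-\sigma},\qquad k_\psi N_\psi\le Ax^{-\nu},$$

and $\max_{\psi\in\Psi_x}|\mu(\psi D_\xi)|\ge x/A$ for every $\xi\in\Xi$ with $\|\delta_\xi\|_1\ge x$.

Condition (C1) allows $\mathcal L$ to be a Lipschitz ball. Conditions (C2) and (C3) make overlap and the position of $\zeta$ quantitative. They ask more of the design than the conditions listed by Huang et al. (2026), but they impose no smoothness on $q$. Condition (C4) holds for composite classes by the next result.

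**Proposition 1** *Let $\mathcal H$ be a composite class with $\sigma<2$ as in (2). Its entropy is $O(x^{-\sigma})$. Under (C1) and (C2), condition (C4) holds for large $A$ with each of the following values.*

*(a) $\nu=\sigma+\max_{i<K}\sigma_i$, where an empty maximum is zero.*

*(b) $\nu=\sigma+\sigma\kappa/(2\kappa-1)$, if $K\ge1$ and $\kappa=\min_{i\ge1}\kappa_i>1$.*

*(c) For the link class with $\kappa_0>r$, $\kappa_1>1/2$ and $\mu_Z$ uniform,*

$$\sigma=\max\Big\{\frac r{\kappa_0},\frac1{\kappa_1}\Big\},\qquad\nu=\max\Big\{\frac r{\kappa_0},\frac{1+r/\kappa_0}{\kappa_1}\Big\}.\tag{4}$$

Part (a) gives $b_n^*\le\alpha_n$ for every such class. In (b) and (c) we have $\nu<2\sigma$, so $b_n^*$ is polynomially smaller than $\alpha_n$. For $0<b\le1$, define

$$\mathcal N(b)=\{\eta\in\Xi\times\mathcal Z:\|\delta_\xi\|_1\ge b\},\qquad J_n(b)=\min\{nb^2,\;n^2b^{4+\sigma}\}.$$

**Theorem 1** *(Convergence rate) Assume (C1)–(C4) and $b_n/b_n^*\to\infty$. Uniformly over $\mathcal N(b_n)$,*

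$$\hat\zeta-\zeta=O_P\{1/J_n(b_n)\}.$$

Let $X^*$ be the residual of $(X^\top,X^\top S)^\top$ after projection in $L^2(\omega(R)\,dP)$ on the functions $a_0(U)+a_1(Z)+a_2(Z)S$. Then $I(\eta)=\mathbb E\{\omega(R)X^*X^{*\top}\}$ is the efficient information for $\theta$ when $\zeta$ is known and $\lambda,g,h$ are unrestricted. We call an estimator $\bar\theta$ *efficient on $\mathcal N(b_n)$* if $\sqrt n\,I(\eta_n)^{1/2}(\bar\theta-\theta_n)$ is asymptotically standard normal for every sequence $\eta_n\in\mathcal N(b_n)$.

For fixed $\eta$, let $\{v_j\}$ be a Poisson process on $\mathbb R$ with rate $f_E(\zeta)$. Give its points independent marks $(W_j,\Delta_j)$, where $W_j$ has density $q(\cdot\mid\zeta)$. The success probability of $\Delta_j$ is $F^-(W_j)$ for $v_j\le0$ and $F^+(W_j)$ for $v_j>0$. Put

$$\mathbb Q(v)=\sum_{0<v_j\le v}\ell_\xi(W_j,\Delta_j)-\sum_{v<v_j\le0}\ell_\xi(W_j,\Delta_j).$$

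**Theorem 2** *(Semiparametric efficiency) Under the conditions of Theorem 1, uniformly over $\mathcal N(b_n)$,*

$$\sqrt n(\hat\theta-\theta)=\frac1{\sqrt n}\sum_{i=1}^nI(\eta)^{-1}X_i^*\frac{\omega(R_i)}{G'(R_i)}\{\Delta_i-G(R_i)\}+o_P(1),\tag{5}$$

*and $\hat I-I(\eta)=o_P(1)$. In particular, $\hat\theta$ is efficient on $\mathcal N(b_n)$.*

*Suppose further that $\eta$ is fixed, $\|\delta\|_1>0$, and $e\mapsto f_E(e)q(\cdot\mid e)$ is continuous at $\zeta$ in $L^1(\mu)$. Then $n(\hat\zeta-\zeta)$ converges in distribution to the smallest maximizer of $\mathbb Q$, and is asymptotically independent of $\sqrt n(\hat\theta-\theta)$.*

The fixed-parameter case gives the conclusions of Theorem 5 of Huang et al. (2026) for our estimators, with two points of interpretation. Their nuisance direction perturbs $g+hS$, so we read it as $a_1(Z)+a_2(Z)S$. Their displayed limit is written through means of Poisson sums, and we use the compound Poisson process described in their text. We do not impose their centring conditions on $g$ and $h$.

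The lower bounds already hold for the simplest design.

(C5) $E$ is uniform on $[0,1]$ and independent of $W\sim\mu$. The measure $\mu_Z$ is uniform, $X$ is centred, $\mathcal Z=[1/3,2/3]$, and $0$ is interior to $\Theta$. The class $\mathcal H$ is composite, with $\sigma<2$, $B$ sufficiently large and $t_i\le\min_{j\le i}d_j$.

**Theorem 3** *(Minimax lower bound) Assume (C1), (C2) and (C5). There are $c,b_0>0$ such that, for all $n$ and $b\le b_0$,*

$$\inf_{\bar\zeta}\sup_{\eta\in\mathcal N(b)}P_\eta\Big\{|\bar\zeta-\zeta|\ge\frac c{J_n(b)\vee1}\Big\}\ge\frac14 .$$

*If $J_n(b_n)$ is bounded, no estimator of $\theta$ is efficient on $\mathcal N(b_n)$.*

The rate in Theorem 1 is therefore optimal. One might expect it to persist as long as $J_n(b_n)\to\infty$, which is the case for a single layer by Proposition 1(a). The next theorem shows that this fails already with two layers, and that $b_n^*$ is the true boundary.

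**Theorem 4** *(Exact threshold) Assume (C1), (C2) and (C5). Let $\mathcal H$ be the link class with $\kappa_0>r\ge2$ and $\kappa_1>1/2$, and let $\sigma,\nu$ be given by (4).*

*(a) If $b_n/b_n^*\to\infty$ and $b_n\le b_0$, the minimax rate for $\zeta$ on $\mathcal N(b_n)$ is $1/J_n(b_n)$, and $\hat\theta$ is efficient on $\mathcal N(b_n)$.*

*(b) There is $c>0$ such that, if $b_n\le cb_n^*$, no estimator of $\zeta$ is uniformly consistent on $\mathcal N(b_n)$ and no estimator of $\theta$ is efficient on $\mathcal N(b_n)$.*

For example, take a Lipschitz link and an index of smoothness four in two variables. The estimation rate is $n^{-1/3}$, and $J_n(b)$ diverges once $b\gg n^{-2/5}$. The actual boundary is $n^{-4/11}$:

| Jump size | Minimax error for $\zeta$ | Efficient estimation of $\theta$ |
|---|---|---|
| $b\ge n^{-1/3}$ | $n^{-1}b^{-2}$ | possible |
| $n^{-4/11}\ll b\le n^{-1/3}$ | $n^{-2}b^{-5}$ | possible |
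| $b\le cn^{-4/11}$ | order one | impossible |

As the boundary is crossed, the error falls from order one to $o(n^{-2/11})$.

## 4 Concluding remarks

Inference in model (1) does not require an estimate of the jump with small relative error. A direction that is weakly correlated with the jump is enough. The dimension of the space containing that direction determines the rate, and the number of spaces that must be searched enters the threshold.

Two questions remain open. For general composite classes, our results place the threshold between $n^{-2/(4+\sigma)}$ and $b_n^*$. We have shown the upper value to be exact for single layers and for the link classes of Theorem 4. Also, our estimators search over nets and use the constants of the model. We do not know whether a polynomial-time method, or the neural network maximum likelihood estimator, reaches the same threshold.

## Appendix: Proofs

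The constants $c,C>0$ do not depend on $n$ or on the parameter. Since $R_\xi$ is bounded, all success probabilities are bounded away from zero and one. By the mean value theorem,

$$D=\varpi\delta,\qquad c\le\varpi(W)\le C.\tag{6}$$

For symmetrization, Dudley's bound and Hölder entropy bounds, see van der Vaart and Wellner (1996).

### A.1 Proof of Proposition 1

The first lemma uses a regularized form of the change of density of Lewis (1978).

**Lemma 1** *There are $c_0,c>0$ with the following property. Every $k$-dimensional subspace $V$ of $L^\infty(\mu)$ has a feature map $\psi$ of order $k$ such that $|\mu(\psi D)|\ge c\|\delta\|_1$ whenever some $d\in V$ satisfies $\|\delta-d\|_\infty\le c_0\|\delta\|_1$.*

*Proof.* For a basis $\phi$ of $V$, maximize $\log|\det M|-k\mu\{(1+|M\phi|^2/k)^{1/2}\}$ over matrices $M$. A nonsingular maximizer exists because $M\mapsto\mu|M\phi|$ is a norm. Replace $\phi$ by $M\phi$ and put $\varrho=(1+|\phi|^2/k)^{1/2}$. The first-order condition is $\mu(\phi\phi^\top/\varrho)={\rm Id}$. Its trace gives $\mu\varrho=1+\mu(1/\varrho)\le2$. Since $\varrho\ge1$, the map $\psi=\phi/\varrho$ is a feature map.

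Let $\|f\|_*^2=\mu(f^2/\varrho)$. By Cauchy–Schwarz, $\|\delta\|_*\ge\|\delta\|_1/\sqrt2$. Write $d=u^\top\phi$. For small $c_0$, we have $|u|=\|d\|_*\le2\|\delta\|_*$, and (6) gives

$$u^\top\mu(\psi D)=\mu(dD/\varrho)\ge c\|\delta\|_*^2-C\|\delta-d\|_\infty\|\delta\|_*\ge c\|\delta\|_*^2/2 .$$

Dividing by $|u|$ proves the claim. ∎

A Hölder ball of order $\kappa$ in $t$ variables has a $y$-net of log-cardinality $O(y^{-t/\kappa})$. It also lies within $y$ of a piecewise polynomial space of dimension $O(y^{-t/\kappa})$. Changing layer $i$ by $y\le1$ changes the composition by at most $Cy^{\prod_{j>i}(\kappa_j\wedge1)}$. There are finitely many choices of active arguments, so the entropy bound follows.

Suppose that $\mathcal H$ lies within $c_0x$ of a union of $\exp(Cx^{-\sigma'})$ spaces of dimension at most $Cx^{-\sigma}$, where $\sigma'\le\sigma$. Add the coordinates of $X$ to each space and apply Lemma 1, padding the feature maps with zeros if needed. This gives (C4) with $\nu=\sigma+\sigma'$.

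(a) Replace the first $K$ layers by net elements, and the last layer by its piecewise polynomial space. This gives $\sigma'=\max_{i<K}\sigma_i$.

(b) Approximate every $f_i$ within $y=x^{\kappa/(2\kappa-1)}$ by a net element $\tilde f_i$ with the same active arguments, and put $e_i=f_i-\tilde f_i$. For $i\ge1$, interpolation gives $\|\nabla e_i\|_\infty\le Cy^{1-1/\kappa}$. Let $\Phi_i=f_i\circ\cdots\circ f_0$ and define $\tilde\Phi_i$ likewise. Then $\Phi_i-\tilde\Phi_i=O(y)$. Since $\kappa\wedge2\ge2-1/\kappa$,

$$\Phi_i-\tilde\Phi_i=\nabla\tilde f_i(\tilde\Phi_{i-1})(\Phi_{i-1}-\tilde\Phi_{i-1})+e_i(\tilde\Phi_{i-1})+O(y^{2-1/\kappa}).$$

Iteration gives $h=\tilde\Phi_K+\sum_iM_i\,e_i(\tilde\Phi_{i-1})+O(x)$. Here $\tilde\Phi_{-1}$ is the identity, and the bounded functions $M_i$ depend only on the net elements. Approximate each $e_i$ within $x$ by piecewise polynomials. This produces $\exp(Cy^{-\sigma})$ spaces of dimension $O(x^{-\sigma})$. Rescaling $x$ by a constant completes the argument.

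(c) For $\kappa_1\le1$, the claim is (a). Let $\kappa_1>1$ and $\|\delta\|_1\ge x$. Fix a small $\epsilon$ and put $y=(\epsilon x)^{1/\kappa_1}$. The constants in the approximation bounds below do not depend on $\epsilon$.

Choose $\tilde a$ from an $\epsilon y$-net for the index, and let $\bar a$ be $\tilde a$ rounded to a grid of mesh $\epsilon y$ in $[-B,B]$. Divide $[0,1]^r$ into dyadic cells with side of order $(\epsilon y)^{1/\kappa_0}$. On each cell, $a$ is within $C\epsilon y$ of a polynomial $P$ of bounded degree. Call a cell *flat* if the oscillation of $a$ on it is at most $y$.

On a flat cell, $h$ is within $C\epsilon x$ of a Taylor polynomial of $f$ evaluated at $a$. Refine the cells to a fixed grid of $O_\epsilon(x^{-r/\kappa_0})$ small cubes, on which $a$ is within $C\epsilon x$ of a polynomial. On each small cube in a flat cell, $h$ is then within $C\epsilon x$ of a polynomial of bounded degree.

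On a cell that is not flat, $P$ has oscillation greater than $y/2$. Partition the cell into the maximal dyadic cubes $Q$ on which the oscillation of $P$ is at most $y/2$. By equivalence of norms for polynomials on $Q$ and on its parent, this oscillation is at least $cy$.

Let $T$ be the Taylor polynomial of $f$ at a point of $a(Q)$. Let $M_Q$ be the maximum of $|T|$ on an interval of length $Cy$ containing the values of $a$, $P$ and $\bar a$ on $Q$. Since $P(Q)$ is an interval of length at least $cy$, and $T\circ P$ has bounded degree,

$$M_Q\le C\sup_Q|T\circ P|\le C|Q|^{-1}\int_Q|T\circ P|.$$

Markov's polynomial inequality gives $|T'|\le CM_Q/y$ on that interval. Hence

$$|h-T\circ P|+|h-f\circ\bar a|\le C\epsilon(M_Q+x)\quad\text{on }Q .$$

For small $\epsilon$, the two displays imply $\int_Q|h-f\circ\bar a|\le C\epsilon\int_Q(|h|+x)$.

Call the level sets of $\bar a$, within the union of the cells that are not flat, *bins*. By (C2), $\|h\|_1\le C\|\delta\|_1$. We have therefore found $d$ with $\|\delta-d\|_1\le C\epsilon\|\delta\|_1$. It equals $\gamma^\top X$ plus a constant on each bin, and $\gamma^\top X$ plus a polynomial on each small cube in a flat cell.

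On each such part $\mathcal B$, the local function space has bounded dimension, and its supremum norm is equivalent to its $L^2\{\mu(\cdot\mid\mathcal B)\}$ norm. Set $v=d/\sup_{\mathcal B}|d|$ on $\mathcal B$. By (6),

$$\mu(vD)\ge c\|d\|_1-C\|\delta-d\|_1\ge c\|\delta\|_1/2 .$$

Either the bins or the small cubes contribute at least half of this integral.

For a collection of $k$ parts, concatenate the local orthonormal bases, each multiplied by $1_{\mathcal B}\{\mu(\mathcal B)+1/k\}^{-1/2}$. After padding, this is a feature map $\psi$ of order $O(k)$. A function bounded by one and belonging to the local spaces equals $u^\top\psi$ with $|u|^2\le2$. Thus $|\mu(\psi D)|\ge cx$ either for the bins or for the full grid of small cubes.

The grid gives one map of order $O(x^{-r/\kappa_0})$. The bins give maps of order $O(x^{-1/\kappa_1})$, indexed by $\tilde a$ and the set of flat cells. There are at most $\exp(Cx^{-r/(\kappa_0\kappa_1)})$ of these. Since $r<\kappa_0$, (C4) holds with (4). ∎

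### A.2 The pilot and the balancing weights

In Sections A.2 and A.3 we condition on the $E_i$ and work on the event $n_0\le\tau\le n-n_0$. Its probability tends to one by (C3). The pairs $(W_i,\Delta_i)$ are conditionally independent.

**Lemma 2** *Uniformly in $\eta$, $P(\xi\in\mathcal U)\to1$.*

*Proof.* Put $\epsilon_n=n^{-1/(2+\bar\sigma)}=o(r_n)$. The net has at most $\exp(Cn\epsilon_n^2)$ points. The excess sum of squares at $\xi'$ has bounded summands, mean of order $n\sum_\pm\|F^\pm_{\xi'}-F^\pm\|_2^2$, and variance at most a constant times its mean. By Bernstein's inequality and a union bound, with probability tending to one it exceeds $cnr_n^2$ at every net point with error greater than $r_n$. At the net point nearest to $\xi$, it is $O_P(n\epsilon_n^2)$. ∎

**Lemma 3** *(a) Let $\mathcal I$ consist of $m$ indices on one side of $\tau$, and let $\|v\|_2\le1$. With the sign of that side, $\mathbb E\{T_{\mathcal I}(v)-\mu(vF^\pm)\}^2\le C_0/m$, where $C_0$ depends only on the bounds in (C1) and (C2).*

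*(b) Condition on a pilot with $\xi\in\mathcal U$. For each candidate of order $k$ in Step 2, $\hat c=\mu(\psi D)+e_1+e_2$, where*

$$\mathbb E|e_1|^2\le C(1+k/\sqrt n)/n,\qquad\sup_{|u|=1}\mathbb E(u^\top e_2)^2\le C/n .$$

*Proof.* The weights do not depend on the responses to which they are applied. Given the covariates, the bias is at most $\mathsf B(w)$, and the noise covariance has norm at most $\Gamma(w)/m$. It therefore suffices to show that the expected minimum of the balancing criterion is bounded.

We evaluate the criterion at $w_i^\circ=\psi(W_i)/q(W_i\mid E_i)$, for which $\mathbb E\{w_i^\circ f(W_i)\}=\mu(\psi f)$. Write $\Gamma=\Gamma(w^\circ)$. Symmetrization with independent standard normal variables $g_i$ gives

$$m\,\mathbb E\mathsf B(w^\circ)^2\le C\,\mathbb E\sup_{f\in\mathcal F}|Y_f|^2,\qquad Y_f=m^{-1/2}\sum_ig_iw_i^\circ f(W_i).$$

In (a), $\mathbb E\Gamma\le A$. Given the covariates, $Y_f$ has sub-Gaussian increments for the metric $\Gamma^{1/2}\|\cdot\|_\infty$. Dudley's integral converges since $\bar\sigma<2$, and (a) follows.

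In (b), $k\le Cn^{2\sigma/(4+\nu)}\le Cn^{2/3}$. For independent positive semidefinite $k\times k$ matrices $M_i$ with norms at most $t$,

$$\mathbb E\Big\|\sum M_i\Big\|_{\rm op}\le(e-1)\Big\|\sum\mathbb EM_i\Big\|_{\rm op}+t\log k$$

(Tropp 2015, Theorem 5.1.1). Hence $\mathbb E\Gamma\le C(1+k\log k/m)\le C$.

Let $\|\cdot\|_m$ be the empirical $L^2$ norm. Apply Bernstein's inequality on a supremum-norm $r_n$-net of $\mathcal F$. Since $r_n^{-\bar\sigma}=o(nr_n^2)$,

$$P\Big(\sup_{f\in\mathcal F}\|f\|_m>Cr_n\Big)\le Ce^{-cnr_n^2}.\tag{7}$$

The exceptional event is negligible, because $\mathbb E_g\sup_f|Y_f|^2\le Ckm$ always holds.

We have $\mathbb E_g|Y_f|^2\le A^2k\|f\|_m^2$. Also, $|Y_f|$ is Lipschitz in $(g_i)$ with constant $\Gamma^{1/2}\|f\|_\infty$. For any $e^N$ functions, Gaussian concentration therefore gives

$$(\mathbb E_g\max|Y_f|^2)^{1/2}\le C\sqrt k\max\|f\|_m+C\{\Gamma(1+N)\}^{1/2}\max\|f\|_\infty .$$

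Chain along $2^{-j}$-nets contained in $\mathcal F$, starting from $0\in\mathcal F$. Outside the event in (7), this bounds $(\mathbb E_g\sup|Y_f|^2)^{1/2}$ by

$$C\sum_{j\ge0}\big\{\sqrt k(r_n\wedge2^{-j})+\Gamma^{1/2}2^{-j(1-\bar\sigma/2)}\big\}\le C(\sqrt k\,n^{-1/4}+\Gamma^{1/2}).$$

This proves (b). ∎

### A.3 Proof of Theorem 1

*One good direction.* Take a dyadic $x=2^{-l}\in(b_n/2,b_n]$. By (C4), some $\psi\in\Psi_x$ has $|c_\psi|\ge x/A$, where $c_\psi=\mu(\psi D)$. Put $k=k_\psi$ and

$$J=\min(nx^2,n^2x^4/k)\ge cJ_n(b_n).$$

We have $n^2x^{4+\nu}\to\infty$. Since $N_\psi\le(kN_\psi)^{1/2}$, (C4) gives $J/N_\psi\ge c(n^2x^{4+\nu})^{1/2}$. Also, $L-l+1\le C\log(n^2x^{4+\nu})$. Hence

$$J/N'_\psi\to\infty.\tag{8}$$

Moreover, $(1+k/\sqrt n)/(nx^2)\le J^{-1}+(k/n)^{1/2}J^{-1/2}\to0$. By Lemma 3(b), both $|e_1|$ and $e_2^\top c_\psi/|c_\psi|$ are $o_P(x)$, while $|e_2|=O_P\{(k/n)^{1/2}\}$.

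Put $s=\mu(v_\psi D)=\hat c^\top c_\psi/|\hat c|$. With probability tending to one, $s\ge|c_\psi|^2/(4|c_\psi|+2|e_2|)$. Therefore

$$1/(ns^2)=O_P(1/J).\tag{9}$$

*Selection.* Condition on Steps 1 and 2, and consider any candidate, with $N'$ groups. By Lemma 3(a), the error in one group exceeds $t(2C_0N'/n_1)^{1/2}$ with probability at most $t^{-2}$. The error of the median does so with probability at most $(2/t)^{N'}$. For $t=2e(1+y/\sqrt{N'})$, this probability is at most $e^{-N'}/y$.

The numbers $e^{-N'}$ sum to at most one over all candidates. Thus, simultaneously for all candidates $\psi'$,

$$|M_{\psi'}^\pm-\mu(v_{\psi'}F^\pm)|\le u_{\psi'}+O_P(n^{-1/2}).$$

By (8) and (9), $u_\psi$ and $n^{-1/2}$ are $o_P(s)$. Let $u$ be the value of $u_{\psi'}$ for the selected candidate. With probability tending to one, $\hat s\ge s/2+8u$, and so

$$|M^\pm-\mu(\hat vF^\pm)|\le\hat s/8 .$$

It also follows that $\hat m=O_P\{n/J_n(b_n)\}=o_P(n)$.

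*Block scan.* Condition on both ends. At most one block contains observations from both sides of $\tau$. By Lemma 3(a), every other block is mislabelled with probability at most $64C_0/(9\hat m\hat s^2)<1/4$, independently of the others. Hoeffding's inequality, summed over the possible maximizers, gives

$$P(|\check\tau-\tau|>M\hat m)\le Ce^{-cM}+o(1).\tag{10}$$

*Likelihood scan.* If this branch is used and $\xi\in\mathcal U$, then $\|D\|_2\ge1/(2\log n)$ for large $n$. Bernoulli Kullback–Leibler divergences are comparable to squared differences. For $i\le\tau$, the mean of $\ell_{\tilde\xi}(W_i,\Delta_i)$ is therefore at least

$$c\|F^--\tilde F^+\|_2^2-C\|F^--\tilde F^-\|_2^2\ge c\|D\|_2^2/2 .$$

For $i>\tau$, it is at most $-c\|D\|_2^2/2$. The variances are at most $C\|D\|_2^2$. For large $M$, the Hájek–Rényi inequality gives

$$P\{\mathbb L(j)\ge\mathbb L(\tau)-1\text{ for some }|j-\tau|\ge M/\|D\|_2^2\}\le C/M.\tag{11}$$

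Since $\|D\|_2\ge cb_n$, both branches give $\hat\tau-\tau=O_P\{n/J_n(b_n)\}$.

Finally, remove the conditioning on the $E_i$. The number of them within distance $M/J_n(b_n)$ on either side of $\zeta$ is binomial, with mean at least $Mn/\{AJ_n(b_n)\}$. As $n/J_n(b_n)\ge1$, Chebyshev's inequality converts the bound on ranks into the theorem. ∎

### A.4 Proof of Theorem 2

Consider a weight $0\le\omega'\le C$ and an indicator $S'=1\{E>\zeta'\}$. Call the pair *regular* if $\omega'\ge c$ on two sets $\{E\le e_1\}$ and $\{E>e_2\}$, each of probability at least $c$, with $e_1\le\zeta'\le e_2$. Put $X'=(X^\top,X^\top S')^\top$.

**Lemma 4** *For a regular pair, $X'$ has a projection $a_0(U)+a_1(Z)+a_2(Z)S'$ in $L^2(\omega'dP)$, with $\mu a_0=0$. Its components are uniformly bounded. The weighted second moment matrix of the residual has eigenvalues in $[c,C]$. If regular pairs converge in $P$-measure to a regular pair, their components converge in $L^2(\mu)$.*

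*Proof.* By (C2), for scalar functions with $\mu a_0=0$,

$$\mathbb E\{\omega'(u^\top X'+a_0+a_1+a_2S')^2\}\asymp|u|^2+\|a_0\|_2^2+\|a_1\|_2^2+\|a_2\|_2^2.\tag{12}$$

This gives existence, $L^2$ bounds for the components, and the eigenvalue bounds. One of the normal equations is

$$a_0(U)\,\mathbb E(\omega'\mid U)=\mathbb E\{\omega'(X'-a_1-a_2S')\mid U\}.$$

By (C2), $\mathbb E(\omega'\mid U)\ge c$, and the right side is bounded by $C(1+\|a_1\|_2+\|a_2\|_2)$. Conditioning on $(Z,S')$ bounds $a_1$ and $a_1+a_2$ in the same way.

For continuity, insert the bounded limiting components into the normal equations of the approximating pair. By Cauchy–Schwarz, the defect tends to zero uniformly over test components of unit norm. Convergence follows from (12). ∎

It suffices to prove (5) along sequences for which $\xi$ converges in supremum norm and $\zeta$ converges, since every sequence has such a subsequence. Condition on the training half. By (10) and $\hat m=o_P(n)$, we have $\zeta^-\le\zeta\le\zeta^+$ with probability tending to one, and $P(H=0)=o_P(1)$. We work on this event and on $\{\xi\in\mathcal U\}$. Then $\hat S=S$ whenever $H=1$.

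Let $X^\circ$ and $I^\circ$ be the population residual and its second moment matrix for the pair $(\tilde\omega,\hat S)$. Put

$$w^\circ=(I^\circ)^{-1}X^\circ\tilde\omega/G'(\tilde R),\qquad w^*=I(\eta)^{-1}X^*\omega(R)/G'(R).$$

By Lemma 4, both are bounded and $\mathbb E|w^\circ-w^*|^2=o_P(1)$.

Consider the vector formed by $X$, $X\hat S$, $X^\circ$ and the regressors in Step 5. It has $O(\log n)$ bounded coordinates. Its weighted empirical and population Gram matrices differ by $O_P(n^{-1/2}\log n)$ in Frobenius norm. The corresponding quadratic losses therefore differ by $o_P(1)$, uniformly over the permitted coefficients.

The population projections converge by Lemma 4, and the regressors have dense span. Hence the excess population loss of the fitted regression is $o_P(1)$. Pythagoras' identity and the Gram bound give $\mathbb P_m(\tilde\omega|\hat X^*-X^\circ|^2)=o_P(1)$. It follows that $\hat I-I(\eta)=o_P(1)$ and $\mathbb P_m|w^{\rm in}-w^\circ|^2=o_P(1)$.

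For $\xi'\in\mathcal U$, orthogonality gives $\mathbb E\{w^\circ G'(\tilde R)(R_{\xi'}-\tilde R)\}=\theta'-\tilde\theta$. By Taylor expansion, uniformly over $\mathcal U$,

$$\mathbb E\{w^\circ(F_{\xi'}-\tilde F)\}=\theta'-\tilde\theta+O(r_n^2).$$

The argument for (7), symmetrization and Dudley's bound give

$$\sup_{\xi'\in\mathcal U}|(\mathbb P_m-\mathbb E)\{w^\circ(F_{\xi'}-\tilde F)\}|=O_P(n^{-1/2}r_n^{1-\bar\sigma/2}).$$

Since $r_n^2=o(n^{-1/2})$, criterion (3) is $o_P(1)$ at $w^\circ$, and hence at $\hat w$. Thus $\mathbb P_m|\hat w-w^*|^2=o_P(1)$. Taking $\xi'=\xi$ in (3), the error of the half-sample estimator is

$$\mathbb P_m[\hat w\{\Delta-G(R)\}]+o_P(n^{-1/2}).$$

The weights depend only on the training half and the covariates. A conditional variance bound therefore lets us replace $\hat w$ by $w^*$. Averaging over the halves proves (5), and the Lindeberg theorem gives efficiency.

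Now fix $\eta$ with $\|\delta\|_1>0$. The likelihood branch is used with probability tending to one. On each window $|E-\zeta|\le M/n$, the marked point process $\{(n(E_i-\zeta),W_i,\Delta_i)\}$ converges in total variation to the process defining $\mathbb Q$. Indeed, the binomial count converges to a Poisson count, and the density of a single marked point converges in $L^1$.

By (11) and the negative drift of $\mathbb Q$ in both directions, it suffices to consider a bounded number of ranks around $\tau$. On these ranks, $\sum_i|\ell_{\tilde\xi}-\ell_\xi|(W_i,\Delta_i)=O_P(r_n)=o_P(1/\log n)$. Every maximizer of the true partial sums thus meets the tolerance in Step 4 with probability tending to one. By total variation convergence, all other values fall short by an amount bounded away from zero in probability. Hence $\hat\tau$ is the smallest true maximizer with probability tending to one, which gives the limit law.

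Removing the observations in the window changes (5) by $o_P(1)$. Given these observations, the remaining summands are independent and centred, with the same limiting covariance. This proves asymptotic independence. ∎

### A.5 Proof of Theorem 3

Fix $\lambda\in\mathcal L$, $g\in\mathcal G$ and $\theta=0$. For a prior on $\{h\in\mathcal H:\|h\|_1\ge b_n\}$, let $\mathbb M_\zeta$ be the mixture law of the sample when the change point is $\zeta$.

**Lemma 5** *Suppose that $\zeta<\zeta'$ are fixed in $\mathcal Z$ and ${\rm TV}(\mathbb M_\zeta,\mathbb M_{\zeta'})\le1/2$ for all large $n$. Then no estimator of the change point is uniformly consistent on $\mathcal N(b_n)$, and no estimator of $\theta$ is efficient on $\mathcal N(b_n)$.*

*Proof.* The first claim is the two-point testing bound. Suppose that $\bar\theta$ is efficient, and put $T_n=\sqrt n\bar\beta$. With $R^-=\lambda+g$, define

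$$I_-=\mu\{\omega(R^-)\}{\rm Var}(X),\qquad V_n(\zeta)=\frac1{\sqrt n}\sum_{E_i\le\zeta}X_i\frac{\omega(R_i^-)}{G'(R_i^-)}\{\Delta_i-G(R_i^-)\}.$$

At $\theta=0$, the projection defining $X^*$ vanishes, and the $\beta$-block of $I(\eta)^{-1}$ is $(\zeta I_-)^{-1}$.

Take any sequence $h_n$ in the supports of the priors. The submodel $(\beta,\gamma)=(u,-u)/\sqrt n$ remains in $\mathcal N(b_n)$, by Jensen's inequality. It changes only the left regime. It is locally asymptotically normal, with central sequence $V_n(\zeta)$ and information $\zeta I_-$.

Let $(T,V)$ be a subsequential limit of $(T_n,V_n(\zeta))$ at $u=0$. Efficiency, Lemma 4 and Le Cam's third lemma give

$$\mathbb E\{T\exp(u^\top V-\zeta u^\top I_-u/2)\}=u .$$

Differentiation yields $\mathbb E(TV^\top)={\rm Id}$. Since ${\rm Var}(T)=(\zeta I_-)^{-1}$, we obtain $T=(\zeta I_-)^{-1}V$. The sequence $h_n$ was arbitrary, so $T_n-(\zeta I_-)^{-1}V_n(\zeta)\to0$ in probability under $\mathbb M_\zeta$. The same holds at $\zeta'$.

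By the total variation bound, for every $\epsilon>0$,

$$\mathbb M_{\zeta'}\{|V_n(\zeta)/\zeta-V_n(\zeta')/\zeta'|\le\epsilon\}\ge1/2-o(1).$$

Under $\mathbb M_{\zeta'}$, however, this difference converges to $N\{0,(1/\zeta-1/\zeta')I_-\}$. This is a contradiction. ∎

We use a signed version of the bump construction of Schmidt-Hieber (2020). Let layer $i$ attain $\sigma$, and divide $[0,1]^{t_i}$ into $k$ cubes of side $\rho$ with corners $z_j$. Let $0\le\varphi\le1$ be a nonzero smooth bump supported inside the unit cube.

The layers before $i$ pass on the first $t_i$ coordinates. Layer $i$ computes $\sum_js_j\rho^{\kappa_i}\varphi\{(z-z_j)/\rho\}$, with independent uniform signs $s_j$. Each later layer $l$ applies ${\rm sign}(u)|u|^{\kappa_l\wedge1}$. With smooth cutoffs outside $[-1,1]$, these maps belong to the required balls. For $b\le b_0$, we can choose $\rho$ so that

$$h=\sum_{j=1}^ks_j\varphi_j,\qquad\|h\|_1\ge b,\qquad\|\varphi_j\|_\infty\le Cb,\qquad k\asymp b^{-\sigma},$$

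where $\varphi_j$ is supported in cube $j$.

Let $\zeta=1/3$ and $0<y\le1/3$. Condition on the covariates and reveal the responses in decreasing order of $E$. Only observations with $\zeta<E_i\le\zeta+y$ contribute to the chain rule for ${\rm KL}(\mathbb M_\zeta,\mathbb M_{\zeta+y})$.

Consider such an observation, lying in cube $j$, and let $m_i$ be the current posterior mean of $s_j$ under $\mathbb M_\zeta$. The two predictive probabilities differ by at most $C(b|m_i|+b^2)$. By Pinsker's inequality, $\mathbb Em_i^2$ is at most twice the mutual information between $s_j$ and the earlier responses. This information is at most $Cb^2$ times the number of other observations in cube $j$. Averaging over the covariates gives

$${\rm KL}(\mathbb M_\zeta,\mathbb M_{\zeta+y})\le Cny\{b^2\min(1,nb^2/k)+b^4\}\le Cy\{J_n(b)\vee1\}.$$

For the last inequality, note that $nb^4\le J_n(b)$ if $nb^\sigma\ge1$, and $nb^4\le1$ otherwise.

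Take $y=c/\{J_n(b)\vee1\}$ with $c$ small. The total variation distance is then at most $1/2$, so every estimator errs by at least $y/2$ with probability at least $1/4$ under one of the mixtures. If $J_n(b_n)$ is bounded, $y$ can be fixed and Lemma 5 applies. ∎

### A.6 Proof of Theorem 4

Part (a) follows from Proposition 1(c) and Theorems 1–3. If $\nu=r/\kappa_0$, then $\nu=\sigma$ and (b) follows from Theorem 3. Assume therefore that $\nu=(1+r/\kappa_0)/\kappa_1$, which is less than four. Since $\mathcal N(b)$ grows as $b$ decreases, we may take $b_n=cb_n^*$.

*The prior.* Put $x=C_1b_n$ and $y=x^{1/\kappa_1}$, and choose a dyadic $\rho$ with $\rho^{\kappa_0}\asymp y$. Then

$$n^2x^4y\rho^r\le Cn^2x^{4+\nu},\tag{13}$$

and the right side can be made arbitrarily small by the choice of $c$. Fix $\kappa'\in(r,\kappa_0)$ and $\vartheta\in(0,1)$ with $\kappa'\vartheta>r$.

Let $\varphi_0$ be smooth, equal to one on $[0,1]^r$ and supported in $(-1,2)^r$. Put $\varphi_i(u)=u_i\varphi_0(u)$ for $1\le i\le r$. For $u\in[0,1]^r$ and any $u'$,

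$$\max_{0\le i\le r}|\varphi_i(u)-\varphi_i(u')|\ge\min(1/2,|u-u'|_\infty/4).\tag{14}$$

Indeed, if the left side is $\epsilon\le1/2$, then $\varphi_0(u')\ge1/2$ and $\varphi_0(u')|u-u'|_\infty\le2\epsilon$.

Let $\ell$ range over the dyadic numbers in $[\rho,1]$. Define

$$a(z)=z_1+\sum_\ell y(\ell/\rho)^{\kappa'}\sum_{j\in\mathbb Z^r}\sum_{i=0}^r\varepsilon_{\ell ji}\,\varphi_i(z/\ell-j),\qquad f(u)=x\sum_{j\in\mathbb Z}s_j\varphi(u/y-j).$$

Here the $\varepsilon_{\ell ji}$ are uniform on $[-1,1]$, the $s_j$ are uniform signs, and all are independent. The function $\varphi$ is a nonzero smooth bump supported in $(0,1)$.

Level $\ell$ has Hölder norm of order $\kappa_0$ at most $C(\rho/\ell)^{\kappa_0-\kappa'}$, and these bounds have a bounded sum. The Hölder norm of $f$ of order $\kappa_1$ is also bounded. Thus $h=f\circ a\in\mathcal H$.

The gradient of $a(z)-z_1$ is $O(\rho^{\kappa_0-\kappa'})$, so $1/2\le\partial_1a\le3/2$ for large $n$. Integration in $z_1$ shows that $\|h\|_1$ is at least a constant times $x$. We fix $C_1$ so that $\|h\|_1\ge b_n$.

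*Overlap of two indices.* Let $a'$ be an independent copy of $a$, and put

$$O=y^{-1}\iint1\{|a(z)-a(z')|\le y\}\,1\{|a'(z)-a'(z')|\le y\}\,dz\,dz'.$$

We claim that

$$\mathbb E\,O^m\le m!\,(C\rho^r)^m,\qquad m\ge1.\tag{15}$$

The argument adapts the moment method for local times under local nondeterminism (Berman 1973).

Fix $a$ and pairs $(z^{(i)},z'^{(i)})$, $i\le m$. Let $d_i$ be the supremum distance from $z^{(i)}$ to the points of the earlier pairs, truncated at one, with $d_1=1$.

Suppose that $d_i\ge2\rho$, and take the largest dyadic $\ell\le d_i/2$. By (14), some bump at level $\ell$ vanishes at all the earlier points and has an increment of at least $|z^{(i)}-z'^{(i)}|_\infty/4$ across the $i$th pair. Condition on all coefficients of $a'$ except the one attached to this bump. The events for the earlier pairs are then determined. The event $|a'(z^{(i)})-a'(z'^{(i)})|\le y$ has conditional probability at most

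$$\min\Big\{1,\frac{C(\rho/d_i)^{\kappa'}}{|z^{(i)}-z'^{(i)}|_\infty}\Big\}\le C\min\{1,(\rho/d_i)^{\kappa'\vartheta}\}\,|z_2^{(i)}-z_2'^{(i)}|^{-\vartheta}.$$

If $d_i<2\rho$, the right side is a valid bound because it exceeds one for large $C$. Applying this for $i=m,\dots,1$ bounds the joint probability by the product of the right sides.

Now integrate over the pairs in the same order. Since $\partial_1a\ge1/2$, the integral of $y^{-1}1\{|a(z)-a(z')|\le y\}$ over $z_1'$ is at most four. The integral of $|z_2-z_2'|^{-\vartheta}$ over $z_2'$ is bounded because $\vartheta<1$. Finally, $\kappa'\vartheta>r$ gives

$$\int\min\{1,(\rho/d_i)^{\kappa'\vartheta}\}\,dz^{(i)}\le Ci\rho^r .$$

This proves (15).

*The second moment.* Let $P_0$ be the law of the sample without a jump, and put $\Upsilon_h=D/\{F^-(1-F^-)\}^{1/2}$. For independent draws $h,h'$ from the prior,

$$1+\chi^2(\mathbb M_\zeta,P_0)=\mathbb E\{1+(1-\zeta)\mu(\Upsilon_h\Upsilon_{h'})\}^n\le\mathbb E\exp\{n(1-\zeta)\mu(\Upsilon_h\Upsilon_{h'})\}.$$

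Condition on $a$ and $a'$. The sets $\mathcal S_j=\{jy\le a<(j+1)y\}$ have volume at most $2y$, as do the corresponding sets $\mathcal S'_j$ for $a'$. On $\mathcal S_j$, the function $\Upsilon_h$ is the sum of $s_j$ times a function of size $O(x)$ and a function of size $O(x^2)$. Neither function depends on the signs. Hence

$$(1-\zeta)\mu(\Upsilon_h\Upsilon_{h'})=s^\top Ms'+s^\top u+s'^\top u'+O(x^4),$$

where $|M_{jl}|\le Cx^2|\mathcal S_j\cap\mathcal S_l'|$ and $|u|^2+|u'|^2\le Cx^6y$. The row and column sums of $M$ give $\|M\|_{\rm op}\le Cx^2y$. The definition of $O$ gives $\|M\|_F^2\le Cx^4yO$.

By (13), $r<\kappa_0$ and $\kappa_1>1/2$,

$$n^2\|M\|_{\rm op}^2\le Cy^{1-r/\kappa_0}\to0,\qquad n^2x^6y\le Cx^{2-r/(\kappa_0\kappa_1)}\to0,\qquad nx^4\to0 .$$

The moment generating function of a uniform sign is bounded by that of a standard normal variable. Applying this first to $s$ and then to $s'$ gives, for large $n$,

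$$\mathbb E_{s,s'}\exp(3ns^\top Ms')\le\det({\rm Id}-9n^2M^\top M)^{-1/2}\le\exp(9n^2\|M\|_F^2).$$

Similarly, $\mathbb E_s\exp(3ns^\top u)\le\exp(9n^2|u|^2/2)=1+o(1)$, and the same holds for $u'$. Hölder's inequality and (15) now yield

$$1+\chi^2(\mathbb M_\zeta,P_0)\le\{1+o(1)\}\,\mathbb E\exp(Cn^2x^4yO)\le\frac{1+o(1)}{1-Cn^2x^4y\rho^r}.$$

By (13), we can choose $c$ so that $\chi^2(\mathbb M_\zeta,P_0)\le1/4$ for all $\zeta\in\mathcal Z$ and large $n$. Then ${\rm TV}(\mathbb M_\zeta,P_0)\le1/4$, and so ${\rm TV}(\mathbb M_{1/3},\mathbb M_{2/3})\le1/2$. Lemma 5 completes the proof. ∎
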